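\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\wt}{wt}

\title{On Local Stabilization by IDA-PBC of Mechanical Systems with One Degree of Underactuation and Arbitrary Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For mechanical systems with one degree of underactuation, Chang showed that interconnection and damping assignment passivity-based control (IDA-PBC) can assign an energy with a non-degenerate minimum exactly when the linearization is controllable or has an oscillatory uncontrollable part. His theorem gives convergence to the equilibrium only in the controllable case. We obtain local criteria for these systems that assume nothing about the linearization. A smooth system can be stabilized by IDA-PBC at a polynomial rate if and only if two conditions hold. The unactuated force must be restoring, to finite order, along some curve transversal to the actuated directions, and an explicit triple of tensors must not vanish to infinite order at the equilibrium. For analytic systems and analytic designs, the same conditions characterize asymptotic stabilizability. The controller is found by two quadratures. In the oscillatory case we show that IDA-PBC achieves polynomial stability whenever any $C^1$ feedback does, and we determine the best decay exponent attainable with a non-degenerate energy.
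\end{abstract}

\section{Introduction}

An actuator may reach an unactuated degree of freedom only through nonlinear terms. A pendulum whose pivot moves vertically behaves in this way, and so does a column whose axial load is controlled. The linearization is then uncontrollable and does not tell whether the system can be brought to rest.

Energy shaping is a natural tool for such systems. Feedback turns the plant into another mechanical system whose energy is smallest at the desired equilibrium, and damping is added through the actuators. For one degree of underactuation, Chang \cite[Theorem 2]{Ch14} proved that a \emph{non-degenerate} minimum can be assigned if and only if the linearization is controllable or its uncontrollable part is oscillatory. He also proved that the closed loop is exponentially stable only in the controllable case, where it always is.

Three examples show what this leaves open. In each of them the control force $u$ acts on $y$. First, let
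\begin{equation}\label{ex1}
H=\tfrac12(p_x^2+p_y^2)+\tfrac12x^2+xy^k,\qquad k\ge2.
\end{equation}
The uncontrollable part of the linearization is $\ddot x=-x$, so Chang's theorem gives Lyapunov stability. We shall see that energy shaping makes all small solutions decay like $t^{-1/(2k-2)}$ or faster, and that no design with a non-degenerate minimum improves this exponent.

Next, let
\begin{equation}\label{ex2}
H=\tfrac12e^{-2y}(p_x^2+x^2)+\tfrac12p_y^2.
\end{equation}
This system has the same linearization as (\ref{ex1}), and its two coordinates are coupled. However, $p_x^2+x^2$ is constant under every control. Hence asymptotic stabilization requires a nonlinear condition.

Finally, consider a model of subcritical buckling,
\begin{equation}\label{ex3}
H=\tfrac12(p_x^2+p_y^2)+\tfrac12x^2y-\tfrac14x^4.
\end{equation}
The uncontrollable part is $\ddot x=0$, so Chang's condition fails. Nevertheless, put $z=y-2x^2$ and
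\begin{equation}\label{ex3u}
u=4\dot x^2+4x^2(x^2-y)-z-\dot z.
\end{equation}
The closed loop is $\ddot x=-\widehat V_x$, $\ddot z=-\widehat V_z-\dot z$ with $\widehat V=\frac14x^4+\frac12x^2z+\frac12z^2$. This potential has a strict but degenerate minimum, and we shall see that the origin is asymptotically stable.

We now recall the earlier work. Total energy shaping was developed as the method of controlled Lagrangians \cite{BLM} and as IDA-PBC \cite{OSGB}; see also the $\lambda$-method of \cite{AKW}. One degree of underactuation was studied in \cite{AOAM,Ch10a,Ch10b,Gh,Ch14}, and conditions for two degrees were given in \cite{NCL}. Grillo, Salomone and Zuccalli \cite{GSZ2} integrated the matching conditions for one degree of underactuation by quadratures, with a positive definite Hessian as the positivity requirement. Outside energy shaping, uncontrollable imaginary modes have been treated by center manifold and normal form methods \cite{Ae,AF}, which also give decay estimates \cite{GZ}.

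The work closest to ours concerns two degrees of freedom. Chang \cite{Ch10b} gave additional sufficient conditions for asymptotic stability in that case. Theorem 3 in the arXiv version of \cite{GSZ1} asserts that no additional condition is needed. As stated, this cannot hold in the oscillatory case: both (\ref{ex2}) and a pair of uncoupled oscillators satisfy its hypothesis. Also, the necessity statements in \cite{GSZ1} treat a strict minimum as a non-degenerate one, so they do not apply to (\ref{ex3u}).

This paper makes three contributions. All are local, and all concern one degree of underactuation with any number of degrees of freedom. First, we find the lowest order of a minimum that IDA-PBC can assign; Chang's condition is the case of order two. Second, we give a necessary and sufficient condition for stabilization by IDA-PBC at a polynomial rate, together with a design procedure and an explicit rate. For analytic systems and designs, this condition characterizes asymptotic stabilizability. Third, in the oscillatory case we prove that our rate is the best possible among designs with a non-degenerate minimum.

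\section{Main Results}

We first describe every IDA-PBC design by a family of curves in configuration space. We then choose the curve through the equilibrium and build a strict Lyapunov function. The criteria are Theorem~\ref{thm:main} and Corollary~\ref{cor}, and the optimality of the rate is Theorem~\ref{thm:opt}.

\subsection{Notation}

All data are $C^\infty$ unless stated otherwise, and all statements concern a sufficiently small neighborhood of the origin. A function or tensor is \emph{flat} if its Taylor series at the origin is zero. For a scalar or vector function of $x\in\mathbb R$, $\ord$ denotes the order of vanishing at $0$. We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions. Repeated indices $i,j=1,\dots,m$ are summed.

Consider the controlled Hamiltonian system
\begin{equation}\label{plant}
\dot q=M^{-1}p,\qquad \dot p=-\partial_qH+G(q)u,\qquad H=\tfrac12p^TM^{-1}(q)p+V(q),
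\end{equation}
where $q,p\in\mathbb R^n$, $u\in\mathbb R^m$, $\operatorname{rank}G=m=n-1\ge1$, $M=M^T\succ0$ and $dV(0)=0$. We write $\zeta=(q,p)$.

A \emph{design} is a feedback that transforms (\ref{plant}) into the form used in \cite{Ch14}:
\begin{equation}\label{target}
\dot q=M^{-1}p,\qquad
\dot p=-\widehat MM^{-1}\partial_q\widehat H-GK_{\rm d}G^T\widehat M^{-1}p+C(\widehat M^{-1}p,\widehat M^{-1}p,\cdot).
\end{equation}
Here $\widehat H=\frac12p^T\widehat M^{-1}p+\widehat V(q)$ with $\widehat V(0)=0$, and $\widehat M(q)$ and $K_{\rm d}(q)$ are symmetric and positive definite. The tensor $C(q)$ is gyroscopic: it is symmetric in its first two arguments and vanishes when all three arguments coincide. Consequently
\begin{equation}\label{diss}
\frac{d\widehat H}{dt}=-(G^T\widehat M^{-1}p)^TK_{\rm d}\,(G^T\widehat M^{-1}p)\le0.
\end{equation}
A design is \emph{non-degenerate} if $\widehat V$ has a non-degenerate minimum at $0$, as required in \cite{Ch14}. It is \emph{analytic} if $\widehat M,\widehat V,K_{\rm d},C$ are real analytic. The origin is \emph{polynomially stable} if there are $a,b>0$ such that
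\begin{equation}\label{poly}
|\zeta(t)|\lesssim|\zeta(0)|^a(1+t)^{-b}\qquad\text{for all }t\ge0\text{ and all small }\zeta(0).
\end{equation}
This property lies between asymptotic and exponential stability.

Let $w$ be a vector field with $G^Tw=0$ and $w^TMw=1$. Define
\[
\theta=Mw,\qquad f=dV(w),\qquad B=\tfrac12\mathcal L_wM,\qquad \xi=-2B(w,\cdot),
\]
where $\mathcal L$ is the Lie derivative. Since $w$ has unit length, $B(w,w)=0$ and $\xi(w)=0$. For every control, the unactuated momentum $p_w=p^Tw=\theta(\dot q)$ satisfies
\begin{equation}\label{unact}
\dot p_w=B(\dot q,\dot q)-f.
\end{equation}
The control adds to $\ddot q$ the vector $M^{-1}Gu$, which ranges over $\ker\theta$. The obstruction in (\ref{ex2}) will be detected by the triple
\begin{equation}\label{T}
T=\big(\,B+\theta\xi,\quad d\xi,\quad d(f\theta)+2f\,\xi\wedge\theta\,\big),
\end{equation}
where $\theta\xi$ is the symmetric tensor with $(\theta\xi)(v,v)=\theta(v)\xi(v)$.

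Fix linear coordinates $q=(x,y)\in\mathbb R\times\mathbb R^m$ with $\theta(0)=dx$. By a \emph{curve} we mean a graph $y=\gamma(x)$ with $\gamma(0)=0$. These are the regular curves through the origin that are transversal to $\ker\theta$. With $v=(1,y')$, define the following functions of $(x,y,y',y'')$, in which $d/dx$ is the total derivative:
\begin{gather*}
L=\frac{B(v,v)}{\theta(v)},\qquad A=f\,\theta(v),\\
E=\frac{d}{dx}L_{y'}-L_y,\qquad N=A_y-\frac{d}{dx}A_{y'}+2\,(LA_{y'}-AL_{y'}).
\end{gather*}
Both $E$ and $N$ take values in $\mathbb R^m$, and $N$ does not depend on $y''$. The function of $x$ obtained by evaluating such an expression $S$ along $\gamma$ is written $S[\gamma]$.

A curve is \emph{restoring of order $k$}, for an integer $k\ge1$, if
\[
f[\gamma]=\kappa x^{2k-1}+O(x^{2k})\qquad\text{with }\kappa>0.
\]
Let $r$ be the least order of a restoring curve, with $r=\infty$ if there is none. When $r<\infty$, put
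\begin{equation}\label{sigma}
\sigma(\gamma)=\min\{\ord N[\gamma]+1,\ \ord E[\gamma]+2r+1\},\qquad \sigma=\min_\gamma\sigma(\gamma),
\end{equation}
where $\gamma$ ranges over the restoring curves of order $r$. The value $\sigma=\infty$ is allowed. Finite orders of vanishing depend only on a finite jet of $\gamma$, so the minimum is attained by a polynomial curve.

\subsection{Matching Conditions}

Let $y=\Gamma(x,z)$ be a family of graphs with $\Gamma(0,z)=z\in\mathbb R^m$. We call its members \emph{leaves} and use $(x,z)$ as coordinates. The quantities $v,L,A,E,N$ are evaluated on the leaves, so that $v=\partial/\partial x$. Put
\[
\bar v=\frac{v}{\theta(v)},\qquad \theta_i=\theta\Big(\frac{\partial}{\partial z^i}\Big),\qquad D_i=\frac{\partial}{\partial z^i}-\theta_i\bar v,\qquad Y=\dot z.
\]
Then $\theta_i(0)=0$, the $D_i$ form a frame of $\ker\theta$, and
\begin{equation}\label{vel}
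\dot q=p_w\bar v+Y^iD_i.
\end{equation}

Equations (\ref{match}) below are the kinetic and potential matching conditions in these coordinates. Their reduction to quadratures appears, in other notation, in \cite{GSZ2}. On a single leaf, the function $F$ below is the usual energy of a virtual holonomic constraint; see \cite{MMC}. The main point for us is formula (\ref{Phidot}), which measures how motion along a leaf excites the damped coordinates.

\begin{lemma}\label{lem:leaf}
Let $\psi,U$ be functions of $q$, and put $P=e^\psi p_w$ and $F=\frac12P^2+U$. Then $\dot F=0$ at all states with $Y=0$ if and only if
\begin{equation}\label{match}
\psi_x=-L,\qquad U_x=e^{2\psi}A.
\end{equation}
Assume (\ref{match}), and define
\[
\alpha=U_z-e^{2\psi}\Gamma_z^TA_{y'},\quad \beta=\psi_z+\Gamma_z^TL_{y'},\quad \Phi(x,z,P)=\alpha+P^2\beta,\quad \mu=\frac{e^{-\psi}}{\theta(v)}.
\]
Then $\alpha_i=U_{z^i}-e^{2\psi}f\theta_i$ and
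\begin{equation}\label{ab}
\beta_x=\Gamma_z^TE,\qquad \alpha_x=2U_x\beta+e^{2\psi}\Gamma_z^TN.
\end{equation}
Moreover, for every control,
\begin{align}
\dot F&=Y\cdot\Phi+e^\psi P\,B(D_i,D_j)Y^iY^j,\label{Fdot}\\
\dot x&=\mu P+O(|\zeta||Y|),\qquad \dot P=-\mu U_x+O(|\zeta||Y|),\label{xP}\\
\dot\Phi&=\Xi+\Phi_zY+O(|\zeta||Y|),\qquad \Xi:=\mu P\,\Gamma_z^T\big(e^{2\psi}N+P^2E\big).\label{Phidot}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{unact}) and (\ref{vel}),
\begin{align*}
e^{-\psi}\dot P&=p_w^2\,\frac{L+\psi_x}{\theta(v)}+p_w\big(2B(\bar v,D_i)+D_i\psi\big)Y^i+B(D_i,D_j)Y^iY^j-f,\\
\dot U&=p_w\frac{U_x}{\theta(v)}+(D_iU)Y^i,\qquad \dot x=\frac{p_w-\theta_iY^i}{\theta(v)}.
\end{align*}
At $Y=0$ this gives $\theta(v)\dot F=e^{2\psi}(L+\psi_x)p_w^3+(U_x-e^{2\psi}A)p_w$, which proves the first assertion.

Now assume (\ref{match}). From the definitions of $L$ and $A$,
\[
(\Gamma_z^TL_{y'})_i=2B(\bar v,\partial_{z^i})-\theta_iB(\bar v,\bar v),\qquad (\Gamma_z^TA_{y'})_i=f\theta_i.
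\]
Since $\bar v\psi=-B(\bar v,\bar v)$ and $\bar vU=e^{2\psi}f$, it follows that $2B(\bar v,D_i)+D_i\psi=\beta_i$ and $D_iU=\alpha_i$. This yields (\ref{Fdot}) and (\ref{xP}).

For any $S(x,y,y')$ evaluated on the leaves, the chain rule gives
\[
\partial_zS-\partial_x(\Gamma_z^TS_{y'})=\Gamma_z^T\Big(S_y-\frac d{dx}S_{y'}\Big).
\]
With $S=L$ we obtain the formula for $\beta_x$. With $S=A$ we obtain
\[
\alpha_x=e^{2\psi}\Big[2A\psi_z+\Gamma_z^T\Big(A_y-\frac d{dx}A_{y'}+2LA_{y'}\Big)\Big],
\]
and substituting $\psi_z=\beta-\Gamma_z^TL_{y'}$ completes (\ref{ab}). Finally, by (\ref{xP}),
\[
\dot\Phi=\mu P(\alpha_x+P^2\beta_x-2U_x\beta)+\Phi_zY+O(|\zeta||Y|),
\]
which is (\ref{Phidot}) by (\ref{ab}).
\end{proof}

\begin{lemma}\label{lem:design}
1. Let $\Gamma,\psi,U$ satisfy (\ref{match}) and $U(0)=0$. The feedback determined by
\begin{equation}\label{law}
\dot Y^i=-\Phi_i-Y^i-e^\psi P\,B(D_i,D_j)Y^j
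\end{equation}
is a design with $\widehat V=U$, $\widehat H=F+\frac12|Y|^2$ and $d\widehat H/dt=-|Y|^2$. It is analytic if the system and $\Gamma,\psi,U$ are analytic.

2. Conversely, for every design there are $\Gamma$ and $\psi$ such that (\ref{match}) holds with $U=\widehat V$, and
\begin{equation}\label{general}
\widehat H=F+\tfrac12Y^Tg(q)Y,\qquad -\frac{d\widehat H}{dt}\asymp|Y|^2,\qquad g\dot Y=-\Phi-KY+O(|\zeta||Y|).
\end{equation}
Here $g=g^T\succ0$, and $K$ is a constant matrix with $K+K^T\succ0$.
\end{lemma}

\begin{proof}
1. The map $dz$ is an isomorphism on $\ker\theta$. Hence (\ref{law}) determines a unique feedback, and it is a polynomial of degree at most two in $p$. Let $\hat g=e^{2\psi}\theta^2+|dz|^2$ and $\widehat M=M\hat g^{-1}M$. Then $\widehat H=F+\frac12|Y|^2$, and (\ref{Fdot}) gives $d\widehat H/dt=-|Y|^2$.

In closed loop, write $\dot p+\widehat MM^{-1}\partial_q\widehat H=R_0+R_1+R_2$, where $R_k$ is homogeneous of degree $k$ in $p$. Then
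\[
-|Y|^2=\frac{d\widehat H}{dt}=(R_0+R_1+R_2)^T\widehat M^{-1}p.
\]
The terms of degree one give $R_0=0$. The terms of degree three give $R_2=C(\widehat M^{-1}p,\widehat M^{-1}p,\cdot)$ with $C$ gyroscopic.

By (\ref{law}), $R_1=-MDY$, where $D$ is the matrix with columns $D_i$. Let $Z=\partial z/\partial q$. The identities $\hat g\bar v=e^{2\psi}\theta$ and $\hat gD=Z^T$ can be written as
\[
\widehat M^{-1}M\bar v=e^{2\psi}w,\qquad MD=\widehat MM^{-1}Z^T.
\]
By the first, the rank $m$ matrix $G^T\widehat M^{-1}M$ annihilates $\bar v$, so it equals $JZ$ for an invertible $J(q)$. By the second, $MD=GJ^{-T}$. Thus $R_1=-GK_{\rm d}G^T\widehat M^{-1}p$ with $K_{\rm d}=(JJ^T)^{-1}$. Every step preserves analyticity.

2. Put $\hat g=M\widehat M^{-1}M$ and $\lambda=M^{-1}\widehat Mw$. Since $\theta(\lambda)=w^T\widehat Mw>0$, the integral curves of $\lambda$ form a family of graphs $\Gamma$. Since $\hat g\lambda=\theta$, the vector $\bar v$ is $\hat g$-orthogonal to the $D_i$. This gives the formula for $\widehat H$, with $e^{2\psi}=\hat g(\bar v,\bar v)$ and $g_{ij}=\hat g(D_i,D_j)$.

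The kernel of $G^T\widehat M^{-1}M$ is spanned by $\lambda$. Hence (\ref{diss}) reads $d\widehat H/dt=-Y^TK_0(q)Y$ with $K_0\succ0$. In particular $\dot F=0$ when $Y=0$, and (\ref{match}) follows from Lemma~\ref{lem:leaf}. By (\ref{Fdot}),
\[
Y\cdot(g\dot Y+\Phi)=-Y^TK_0(0)Y+O(|\zeta||Y|^2).
\]
Therefore the smooth function $g\dot Y+\Phi$ of the state vanishes on $Y=0$. It thus has the form $-KY+O(|\zeta||Y|)$, and the same identity gives $K+K^T=2K_0(0)$.
\end{proof}

\subsection{Restoring Curves}

The number $r$ can often be read from the first term of $f$.

\begin{lemma}\label{lem:r}
Suppose that the first nonzero homogeneous term of the Taylor series of $f$ is $f_k$, of degree $k$. Let $v$ range over the vectors $(1,y')$.
\begin{enumerate}
\item If $k$ is odd and $f_k(v)>0$ for some $v$, then $r=(k+1)/2$.
\item If $k$ is even, and $f_k(v)=0$ and $\partial_yf_k(v)\ne0$ for some $v$, then $r=k/2+1$.
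\item If $f_k(v)\ne0$ for all $v$ and case 1 does not occur, then $r=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\gamma=c_1x+c_2x^2+O(x^3)$ and $v=(1,c_1)$,
\[
f[\gamma]=f_k(v)x^k+\big(\partial_yf_k(v)\cdot c_2+f_{k+1}(v)\big)x^{k+1}+O(x^{k+2}).
\]
All three statements follow, since $c_1$ and $c_2$ are arbitrary.
\end{proof}

By (\ref{unact}), the linearization of (\ref{plant}) is $\ddot x=-f_x(0)x-f_y(0)\cdot y$, with $\ddot y$ freely assignable. It is controllable if and only if $f_y(0)\ne0$. If $f_y(0)=0$, its uncontrollable part is oscillatory if and only if $f_x(0)>0$. Thus \emph{Chang's condition is equivalent to $r=1$}. Moreover, the definition of $N$ gives
\begin{equation}\label{Nf}
N_i=\theta(v)f_{y^i}-\theta(\partial_{y^i})\frac{df}{dx}+f\cdot(\text{a smooth function}).
\end{equation}
Hence $N[\gamma](0)=f_y(0)$, and controllability of the linearization is equivalent to $r=\sigma=1$.

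The next lemma is the reason for using curves of least order. It will allow a quadratic term in $z$ to make the shaped potential positive.

\begin{lemma}\label{lem:min}
If $r<\infty$, then $\ord N[\gamma]\ge r-1$ for every restoring curve $\gamma$ of order $r$. In particular, $\sigma\ge r$.
\end{lemma}

\begin{proof}
By (\ref{Nf}), $N[\gamma]=\theta(v)f_y[\gamma]+O(x^{2r-2})$. So it suffices to show that $\ord f_y[\gamma]\ge r-1$. Suppose instead that $f_y[\gamma]=\nu x^k+O(x^{k+1})$ with $\nu\ne0$ and $k\le r-2$. By Taylor's formula,
\[
f[\gamma+\nu x^{k+1}]=f[\gamma]+|\nu|^2x^{2k+1}+O(x^{2k+2})=|\nu|^2x^{2k+1}+O(x^{2k+2}).
\]
This gives a restoring curve of order $k+1<r$, a contradiction.
\end{proof}

The following perturbation argument is in the spirit of the genericity of nonsingular controls \cite{So}.

\begin{lemma}\label{lem:finite}
If $r<\infty$ and $T$ is not flat, then $\sigma<\infty$.
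\end{lemma}

\begin{proof}
Assume $\sigma=\infty$. Fix a restoring curve $\gamma_0$ of order $r$, and let $\mathcal G$ be the set of curves $\gamma_0+x^{2r+1}\cdot(\text{polynomial})$. All of them are restoring of order $r$ and have the same $2$-jet $j_0$ at $x=0$. Call a smooth function $S(x,y,y',y'')$, defined near $j_0$, \emph{null} if $S[\gamma]$ is flat for every $\gamma\in\mathcal G$. The components of $E$ and $N$ are null.

Let $S$ be null and $\gamma\in\mathcal G$. Add $\tau x^k$, with $k\ge2r+1$, to the $i$th component of $\gamma$, and differentiate at $\tau=0$. After division by $x^{k-2}$ we find that
\[
x^2S_{y^i}[\gamma]+kx\,S_{y'^i}[\gamma]+k(k-1)S_{y''^i}[\gamma]
\]
is flat. Three distinct values of $k$ show that $S_{y^i}$, $S_{y'^i}$ and $S_{y''^i}$ are null. Differentiating $S[\gamma]$ in $x$ then shows that $S_x$ is null. By induction, every partial derivative of $S$ is null and so vanishes at $j_0$. Thus $E$ and $N$ have zero Taylor series at $j_0$.

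A direct computation gives
\[
\frac{\partial E_i}{\partial y''^j}=L_{y'^iy'^j}=\frac{2}{\theta(v)}\,B\big(\partial_{y^i}-\theta(\partial_{y^i})\bar v,\ \partial_{y^j}-\theta(\partial_{y^j})\bar v\big).
\]
The arguments of $B$ span $\ker\theta$, so the restriction of $B$ to $\ker\theta$ is flat. The tensor $B+\theta\xi$ agrees with $B$ on $\ker\theta$, and its contraction with $w$ is zero. Hence it is flat.

It follows that $L=-\xi(v)$ modulo functions that are flat at $q=0$. Modulo such functions,
\[
E_i=d\xi(\partial_{y^i},v),\qquad N_i=\big(d(f\theta)+2f\,\xi\wedge\theta\big)(\partial_{y^i},v).
\]
These expressions are affine in $y'$, and their coefficients include all components of the two $2$-forms. Both forms are therefore flat, and so is $T$.
\end{proof}

\subsection{Design Procedure}

Suppose that $r<\infty$. We take as leaves the translates of a single curve, as is done for dynamic virtual constraints in \cite{MMC}.

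\begin{itemize}
\item[P1.] Choose a polynomial restoring curve $\gamma$ of order $r$ with $\sigma(\gamma)=\sigma$, and put $\Gamma(x,z)=\gamma(x)+z$.
\item[P2.] Using Lemma~\ref{lem:min}, write $f[\gamma]=\kappa x^{2r-1}+O(x^{2r})$ and $N[\gamma]=\nu x^{r-1}+O(x^r)$, where $\nu$ may be zero. Choose $\Lambda>0$ such that $\kappa':=\kappa-|\nu|^2/(r\Lambda)>0$.
\item[P3.] Integrating along the leaves, compute
\[
\psi=-L_{y'}(0,0,\gamma'(0))\cdot z-\int_0^xL\,dx,\qquad U=\frac\Lambda2|z|^2+\int_0^xe^{2\psi}A\,dx.
\]
\item[P4.] Apply the feedback (\ref{law}).
\end{itemize}

By Lemma~\ref{lem:design} the result is a design, and it is analytic when the system is. To estimate the decay we add small correction terms to its energy. This is a standard way of making a Lyapunov function strict; see \cite{MM}.

\begin{lemma}\label{lem:lyap}
The design P1--P4 satisfies $\widehat V\asymp x^{2r}+|z|^2$. If $\sigma<\infty$, there are a $C^1$ function $W\asymp\widehat H$ and a constant $c>0$ such that, in closed loop,
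\begin{equation}\label{Wdot}
\dot W\le-c\,W^{1+(\sigma-1)/r}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the potential.} By P3, the functions $\psi,\alpha,\beta$ vanish at the origin, and $U_{zz}(0)=\Lambda I$. On $z=0$ we have $U_x=\kappa x^{2r-1}+O(x^{2r})$, $\beta=O(x)$ and $f\theta_i=O(x^{2r})$. Hence (\ref{ab}) gives
\begin{equation}\label{alpha0}
\alpha(x,0)=\frac\nu r x^r+O(x^{r+1}),\qquad U_z(x,0)=\frac\nu r x^r+O(x^{r+1}).
\end{equation}
Taylor's formula in $z$ now yields
\[
U=\frac{\kappa'}{2r}x^{2r}+\frac\Lambda2\Big|z+\frac{\nu x^r}{r\Lambda}\Big|^2+o(x^{2r}+|z|^2),
\]
which proves the first assertion.

\emph{Step 2: the leading part of the closed loop.} Assume $\sigma<\infty$, and put
\[
\rho=(x^{2r}+P^2)^{1/(2r)},\qquad s=|\Phi|+|Y|,\qquad \ell=\sigma+r-1.
\]
By (\ref{ab}) and (\ref{sigma}), $\ord\beta(x,0)\ge\max\{1,\sigma-2r\}$, and then $\ord\alpha(x,0)\ge\sigma$. Together with (\ref{alpha0}), this gives
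\[
\Phi(x,0,P)=O(\rho^\sigma),\qquad \Phi(x,0,P)=\frac\nu rx^r+O(\rho^{r+1}).
\]
Since $f$ and $\theta_i$ both vanish at the origin, $\Phi_z(0)=\Lambda I$. Thus
\[
\Phi=\Phi(x,0,P)+\Lambda z+O\big((\rho+|z|)|z|\big).
\]
Using $\sigma\ge r$, we conclude that
\begin{equation}\label{zest}
|z|\lesssim\rho^\sigma+s,\qquad z=-\frac{\nu x^r}{r\Lambda}+O(\rho^{r+1}+s),\qquad \widehat H\asymp\rho^{2r}+s^2.
\end{equation}
In particular $\mu$ and $e^{2\psi}$ are $1+O(\rho+s)$. By (\ref{alpha0}) and (\ref{zest}),
\[
U_x=\kappa x^{2r-1}+x^{r-1}\nu\cdot z+O(x^{2r}+|x|^r|z|+|z|^2)=\kappa'x^{2r-1}+O(\rho^{2r}+s).
\]

By the definition of $\sigma(\gamma)$,
\[
N[\gamma]+P^2E[\gamma]=N_0x^{\sigma-1}+E_0x^{\sigma-2r-1}P^2+O(\rho^\sigma),
\]
where the vectors $N_0,E_0$ are not both zero, and the $E_0$ term is absent if $\sigma\le2r$. Define
\[
\Xi_0(x,P)=P\big(N_0x^{\sigma-1}+E_0x^{\sigma-2r-1}P^2\big).
\]
This is a nonzero polynomial, homogeneous of degree $\ell$ under the dilations $(x,P)\mapsto(\tau x,\tau^rP)$, $\tau>0$. On the leaf $z$, the functions $N$ and $E$ differ from $N[\gamma]$ and $E[\gamma]$ by $O(|z|)$. Hence (\ref{xP}), (\ref{Phidot}), (\ref{law}) and (\ref{zest}) give
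\begin{equation}\label{leading}
\begin{aligned}
\dot x&=P+O(\rho^{r+1}+s),&\qquad \dot P&=-\kappa'x^{2r-1}+O(\rho^{2r}+s),\\
\dot\Phi&=\Xi_0+O(\rho^{\ell+1}+s),& \dot Y&=-\Phi+O(|Y|).
\end{aligned}
\end{equation}

\emph{Step 3: averaging.} The nonconstant orbits of $X_0=P\partial_x-\kappa'x^{2r-1}\partial_P$ are the closed level curves of
\[
h=\frac12P^2+\frac{\kappa'}{2r}x^{2r}\asymp\rho^{2r}.
\]
The dilations permute these orbits transitively and multiply travel times by $\tau^{1-r}$. The time average of $|\Xi_0|^2$ over an orbit is therefore $c_0h^{\ell/r}$ for a constant $c_0$. We have $c_0>0$ because $\Xi_0\not\equiv0$.

Define $\chi(x,P)$ by integrating $|\Xi_0|^2-c_0h^{\ell/r}$ in time along the orbits, starting from the half-line $x=0$, $P>0$. The integral over a period is zero, so $\chi$ is single-valued and smooth away from the origin. It is homogeneous of degree $2\ell-r+1$, and
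\[
X_0\chi=|\Xi_0|^2-c_0h^{\ell/r},\qquad \chi_x=O(\rho^{2\ell-r}),\qquad \chi_P=O(\rho^{2\ell-2r+1}).
\]
Since $\sigma\ge r$, both exponents in the $O$-terms are at least $\ell$, and $2\ell-r+1\ge2r$. Thus $\chi$ extends to a $C^1$ function with $\chi=O(\rho^{2r})$. By (\ref{leading}),
\[
\dot\chi=|\Xi_0|^2-c_0h^{\ell/r}+O(\rho^{2\ell+1}+\rho^\ell s).
\]

\emph{Step 4: the function $W$.} By (\ref{leading}), $\dot\Xi_0=O(\rho^\ell+s)$. Hence there are $c_1,c_2>0$ such that, near the origin,
\begin{align*}
\frac d{dt}(\chi-\Phi\cdot\Xi_0)&=-c_0h^{\ell/r}+O(\rho^{2\ell+1}+\rho^\ell s+s^2)\le-c_1\rho^{2\ell}+c_2s^2,\\
\frac d{dt}(Y\cdot\Phi)&=-|\Phi|^2+O\big(|Y|(s+\rho^\ell)\big)\le-\tfrac12|\Phi|^2+c_2|Y|^2+c_2|Y|\rho^\ell.
\end{align*}
Put
\[
W=\widehat H+\varepsilon\,Y\cdot\Phi+\varepsilon^{3/2}(\chi-\Phi\cdot\Xi_0).
\]
The functions $Y\cdot\Phi$, $\chi$ and $\Phi\cdot\Xi_0$ are $O(\rho^{2r}+s^2)$, so $W\asymp\widehat H$ for small $\varepsilon>0$. Using $d\widehat H/dt=-|Y|^2$ and $\varepsilon c_2|Y|\rho^\ell\le\frac12|Y|^2+\frac12\varepsilon^2c_2^2\rho^{2\ell}$, we obtain
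\[
\dot W\le-\big(\tfrac12-\varepsilon c_2\big)|Y|^2-\tfrac\varepsilon2|\Phi|^2+\varepsilon^{3/2}c_2s^2-\big(\varepsilon^{3/2}c_1-\tfrac12\varepsilon^2c_2^2\big)\rho^{2\ell}.
\]
For a small fixed $\varepsilon$ this gives $s^2+\rho^{2\ell}\lesssim-\dot W$. Since $W\asymp\rho^{2r}+s^2$ and $\ell/r=1+(\sigma-1)/r\ge1$, inequality (\ref{Wdot}) follows.
\end{proof}

\subsection{Criteria for Stabilization by Energy Shaping}

\subsubsection{Case of an Arbitrary Linearization}

\begin{theorem}\label{thm:main}
Consider a smooth system (\ref{plant}) with one degree of underactuation.
\begin{enumerate}
\item[(a)] Let $k>0$. There is a design with $|q|^k\lesssim\widehat V(q)$ near $0$ if and only if $2r\le k$.

\item[(b)] There is a design that makes the origin polynomially stable if and only if $r<\infty$ and $T$ is not flat. In that case $r\le\sigma<\infty$. The closed loop given by P1--P4 is exponentially stable if $\sigma=1$, and for $\sigma\ge2$ its small solutions satisfy
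\begin{equation}\label{rate}
|\zeta(t)|\lesssim\big(|\zeta(0)|^{-(2\sigma-2)/r}+t\big)^{-1/(2\sigma-2)},\qquad t\ge0.
\end{equation}

\item[(c)] Suppose that $M,V,G$ are analytic. There is an analytic design that makes the origin asymptotically stable if and only if $r<\infty$ and $T$ does not vanish identically near $0$.

\item[(d)] If $T$ is flat, no choice of controls, open-loop or feedback, achieves (\ref{poly}). If $T$ vanishes identically near $0$, no feedback makes the origin asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (d). Let $\mathcal I$ be the radial homotopy operator of the Poincar\'e lemma on a ball about $0$. For a $1$-form $\omega$ we have $\omega-d\mathcal I\omega=\mathcal I\,d\omega$, and this is flat when $d\omega$ is flat.

Suppose that $T$ is flat, and put $\psi=\mathcal I\xi$. Then $\xi-d\psi$ is flat, and hence so are $B+\theta\,d\psi$ and $d(e^{2\psi}f\theta)$. Put $U=\mathcal I(e^{2\psi}f\theta)$ and $F=\frac12e^{2\psi}p_w^2+U$. By (\ref{unact}), for every control,
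\[
\dot F=e^{2\psi}p_w\,(B+\theta\,d\psi)(\dot q,\dot q)+(dU-e^{2\psi}f\theta)(\dot q).
\]
Thus $\dot F=O(|\zeta|^k)$ for every $k$. Start at $q=0$, $\dot q=\delta w$, where $F=\delta^2/2$. If (\ref{poly}) held, then for $k>1/b$ we would have
\[
\frac{\delta^2}2\le\int_0^\infty|\dot F|\,dt\lesssim\delta^{ak}.
\]
This fails for small $\delta>0$ once $ak>2$. If $T\equiv0$, the same computation gives $\dot F=0$. These solutions then cannot converge to the origin while staying in the ball. This proves (d).

We turn to sufficiency in (a)--(c). For (a) it is the first assertion of Lemma~\ref{lem:lyap}. Under the conditions in (b), Lemmas~\ref{lem:min} and~\ref{lem:finite} give $r\le\sigma<\infty$. Lemma~\ref{lem:lyap} then provides $W$ with $|\zeta|^{2r}\lesssim W\lesssim|\zeta|^2$. If $\sigma=1$, then $r=1$ and (\ref{Wdot}) gives exponential stability. If $\sigma\ge2$, integration of (\ref{Wdot}) gives
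\[
W(t)\lesssim\big(W(0)^{-(\sigma-1)/r}+t\big)^{-r/(\sigma-1)},
\]
and (\ref{rate}) follows. Estimate (\ref{rate}) implies (\ref{poly}), because $R+t\ge R^{1/2}(1+t)^{1/2}$ for $R\ge1$. For (c), note that a nonzero analytic germ is not flat and that the design P1--P4 is analytic.

It remains to prove necessity. Given a design, take $\Gamma$, $\psi$ and $U=\widehat V$ from Lemma~\ref{lem:design}, and put $U_0(x)=U(x,0)$. Suppose that $U_0$ is nonnegative and not flat. Then its first Taylor term has even degree $2r'\ge2$ and a positive coefficient. Since $U_x=e^{2\psi}f\theta(v)$, the leaf $z=0$ is restoring of order $r'$, and so $r\le r'$.

In (a) we have $|x|^k\lesssim U_0$, whence $2r\le2r'\le k$.

In (b) and (c), the condition on $T$ is necessary by (d). Also, $\widehat H$ is nonincreasing and tends to $0$ along all small solutions, so $\widehat V\ge0$ near $0$. We only need to show that $U_0$ is not flat. The solution that starts at rest at $(x,z)=(\delta,0)$ satisfies
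\[
|\dot q(t)|^2\lesssim\widehat H(\zeta(t))\le U_0(\delta)\qquad(t\ge0).
\]
Suppose that $U_0$ is flat. In (b), this solution travels a distance $o(\delta)$ up to the time $t=\delta^{-2/b}$. But (\ref{poly}) gives $|\zeta(t)|\lesssim\delta^2$ at that time, a contradiction. In (c), $U_0\equiv0$ by analyticity, so the solution stays at rest. This contradicts asymptotic stability.
\end{proof}

Part (a) with $k=2$ is the criterion of \cite[Theorem 2]{Ch14}, and $\sigma=1$ is the exponentially stable case of that theorem. The next result compares IDA-PBC with arbitrary $C^1$ feedback. Its hypothesis says that the linearization has no uncontrollable zero eigenvalue.

\begin{corollary}\label{cor}
Suppose that $df(0)\ne0$. If some $C^1$ feedback $u(q,p)$ makes the origin of (\ref{plant}) polynomially stable, then so does a non-degenerate design. If the system is analytic and some $C^1$ feedback makes the origin asymptotically stable, then an analytic non-degenerate design makes it polynomially stable.
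\end{corollary}

\begin{proof}
If $r\ne1$, then $f_y(0)=0$ and $f_x(0)<0$. The linearization then has the uncontrollable eigenvalue $\sqrt{-f_x(0)}>0$, and no $C^1$ feedback is stabilizing. Hence $r=1$. By Theorem~\ref{thm:main}(d), $T$ is not flat under either hypothesis. The design P1--P4 has the required properties.
\end{proof}

\subsubsection{Case of an Oscillatory Uncontrollable Part}

Here $df(0)=\kappa\,dx$ with $\kappa>0$. Every curve is restoring of order one, and $\sigma\ge2$. We show that (\ref{rate}) cannot be improved within the class of designs considered in \cite{Ch14}.

\begin{theorem}\label{thm:opt}
Suppose that the linearization of (\ref{plant}) is uncontrollable, that its uncontrollable part is oscillatory, and that $T$ is not flat. Then, for every non-degenerate design, there are a constant $c>0$ and arbitrarily small initial states $\zeta(0)\ne0$ such that
\[
|\zeta(t)|\ge c\,\big(|\zeta(0)|^{-(2\sigma-2)}+t\big)^{-1/(2\sigma-2)}\qquad\text{for all }t\ge0.
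\]
Hence the best decay exponent of a non-degenerate design is exactly $1/(2\sigma-2)$, and P1--P4 attains it.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:finite}, $\sigma<\infty$. Take $\Gamma,\psi,U$ from Lemma~\ref{lem:design}, and put
\[
\gamma=\Gamma(\cdot,0),\qquad \rho=(x^2+P^2)^{1/2},\qquad s=|\Phi|+|Y|.
\]
The definition of $\sigma$ bounds $N$ and $E$ only on curves through the origin. We first extend these bounds to nearby leaves.

\emph{Step 1: weighted orders.} Give the variables
\[
x,\qquad \eta=y-\gamma(x),\qquad \eta'=y'-\gamma'(x)
\]
the weights $1$, $2$ and $1$. For a smooth function $S(x,y,y')$, let $\wt S$ be the least weighted degree in its Taylor series in these variables. We claim that $\wt S\ge k$ if and only if, for each fixed $c_2\in\mathbb R^m$, the function
\begin{equation}\label{test}
(x,c_1)\longmapsto S[\gamma+c_1x+c_2x^2](x)
\end{equation}
vanishes to order at least $k$ at $(x,c_1)=(0,0)$.

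Indeed, let $S_*$ be the lowest weighted homogeneous part of $S$, if there is one. The Taylor series of (\ref{test}) consists of $S_*(x,\,c_1x+c_2x^2,\,c_1+2c_2x)$, which has degree $\wt S$ in $(x,c_1)$, and terms of higher degree. This polynomial is nonzero for some $c_2$, because $(c_1,c_2)\mapsto(\eta,\eta')$ is onto when $x\ne0$. The claim follows.

On every curve, $\ord N\ge\sigma-1$ and $\ord E\ge\sigma-3$. The claim therefore gives $\wt N\ge\sigma-1$. With $\omega=f\theta$ and $\omega_i=\omega(\partial_{y^i})$, we have
\[
\frac{\partial N_i}{\partial y'^j}=d\omega(\partial_{y^i},\partial_{y^j})+2\big(L_{y'^j}\omega_i-L_{y'^i}\omega_j\big)-2AL_{y'^iy'^j}.
\]
The symmetric part of this matrix is $-2AL_{y'y'}$, and it has weighted order at least $\sigma-2$. Since $A=\kappa x+(\text{terms of weight}\ge2)$, it follows that $\wt L_{y'y'}\ge\sigma-3$. Now write
\[
E=L_{y'y'}\,(y''-\gamma''(x))+E^0(x,y,y').
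\]
On the curves in (\ref{test}) we have $E^0=E-2L_{y'y'}c_2$. The claim then gives $\wt E^0\ge\sigma-3$.

On the leaves, $\eta$, $\eta'$ and $y''-\gamma''$ are $O(|z|)$. Consequently
\begin{equation}\label{near}
|N|+P^2|E|\lesssim\rho^{\sigma-1}\qquad\text{whenever }|z|\lesssim\rho^2.
\end{equation}
For $\sigma=2$, the bound on $P^2|E|$ uses only that $E$ is bounded.

\emph{Step 2: the damped variables.} We have $dU(0)=0$. Also $U_{xz}(0)=0$, by (\ref{match}) and $df(0)=\kappa\,dx$. Hence
\[
\Phi=\Lambda_0z+O(\rho^2+|z|^2),\qquad \Lambda_0:=U_{zz}(0)\succ0.
\]
Thus $(x,P,\Phi,Y)$ are coordinates on the state space, $|z|\lesssim\rho^2+s$, and $\widehat H\asymp|\zeta|^2\asymp\rho^2+s^2$.

The point $z$ lies within $O(s)$ of the region in (\ref{near}), and $N$ and $E$ are Lipschitz in $z$. Therefore $\Xi=O(\rho^\sigma+\rho s)$. By (\ref{Phidot}) and (\ref{general}),
\[
\dot\Phi=\Lambda_0Y+O(\rho^\sigma+|\zeta|s),\qquad g(0)\dot Y=-\Phi-KY+O(|\zeta|s).
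\]
Along the linear part of this system, $\frac12\Phi^T\Lambda_0^{-1}\Phi+\frac12Y^Tg(0)Y$ has derivative $-Y^TKY$. By LaSalle's principle the linear part is asymptotically stable, so it has a strict quadratic Lyapunov function $\Pi(\Phi,Y)\asymp s^2$. Using Young's inequality and (\ref{general}), we find $k_1,k_2,k_3>0$ such that, near the origin,
\[
\dot\Pi\le-2k_1\Pi+k_1k_2\widehat H^\sigma,\qquad \frac{d\widehat H}{dt}\ge-k_3\Pi.
\]

\emph{Step 3: slow solutions.} Put $Q=\Pi-k_2\widehat H^\sigma$. Since $\sigma\ge2$, near the origin we have
\[
\dot Q\le-\big(2k_1-\sigma k_2k_3\widehat H^{\sigma-1}\big)\Pi+k_1k_2\widehat H^\sigma\le-k_1Q.
\]
Take a small initial state with $\Phi=Y=0$ and $\rho>0$. The solution stays near the origin by (\ref{diss}). Since $Q(0)<0$, we have $Q(t)\le0$ for all $t\ge0$, and hence $d\widehat H/dt\ge-k_2k_3\widehat H^\sigma$. Integration gives
\[
\widehat H(\zeta(t))\ge\big(\widehat H(\zeta(0))^{1-\sigma}+(\sigma-1)k_2k_3\,t\big)^{-1/(\sigma-1)}.
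\]
Since $\widehat H\asymp|\zeta|^2$, this is the asserted lower bound. The design P1--P4 is non-degenerate because $r=1$, and (\ref{rate}) is the matching upper bound.
\end{proof}

\subsection{Examples}

We first return to the Introduction. In (\ref{ex1}) and (\ref{ex3}) we have $\theta=dx$, $B=0$, $E=0$ and $N=f_y$. For (\ref{ex1}), $f=x+y^k$, so $r=1$ and $\sigma=k$, attained by $\gamma=x$. Thus every $\sigma\ge2$ occurs in Theorem~\ref{thm:opt}.

For (\ref{ex3}), $f=xy-x^3$, so $r=2$ by Lemma~\ref{lem:r}, and $N=x$ gives $\sigma=2$. The choice $\gamma=2x^2$, $\Lambda=1$ produces (\ref{ex3u}), and small solutions are $O(t^{-1/2})$.

For (\ref{ex2}), $\theta=e^ydx$, $B=-\theta\,dy$, $\xi=dy$ and $f=e^{-3y}x$. Hence $T\equiv0$, and Theorem~\ref{thm:main}(d) applies.

Now consider a pendulum hanging from a cart that is driven vertically. Let $x$ be the angle from the downward position and $y$ the height of the cart. We set all physical parameters to one and let a constant force carry the total weight. Then
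\[
M=\begin{bmatrix}1&\sin x\\ \sin x&2\end{bmatrix},\qquad V=1-\cos x,\qquad G=\begin{bmatrix}0\\1\end{bmatrix}.
\]
We find $\theta=dx+\sin x\,dy$, $f=\sin x$ and $B(\dot q,\dot q)=\dot x\dot y\cos x$. The linearization has an oscillatory uncontrollable part. On the curve $\gamma=0$ we have $N=-4\sin x\cos x$, so $\sigma=2$. The third component of $T$ is $4\sin x\cos x\,dx\wedge dy$, which is not flat.

With $\Lambda=1$, the procedure gives $\psi=-y$ and
\[
\widehat H=e^{-2y}\big(\tfrac12p_x^2+1-\cos x\big)+\tfrac12\dot y^2+\tfrac12y^2,\qquad p_x=\dot x+\dot y\sin x.
\]
The feedback (\ref{law}) imposes the cart acceleration
\[
\ddot y=-y-\dot y+e^{-2y}\big[(2+p_x^2)(1-\cos x)+\sin^2x+p_x\dot y\sin x\cos x\big].
\]
Small solutions are $O(t^{-1/2})$. By Theorem~\ref{thm:opt}, no non-degenerate design has a better exponent.

\section{Conclusions and Future Work}

For one degree of underactuation, local stabilization by IDA-PBC at a polynomial rate is possible exactly when a restoring curve exists and $T$ is not flat. For analytic systems and analytic designs, the same conditions characterize asymptotic stabilizability. The lowest order of an assignable minimum is $2r$, and the number $\sigma$ gives a decay rate. In the oscillatory case this rate is optimal among non-degenerate designs.

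Several questions remain open. We have not shown that (\ref{rate}) is optimal when $r\ge2$, or among degenerate designs when $r=1$. When the system or the design is merely smooth, we have not characterized asymptotic stabilization without a polynomial rate in general. Finally, our proofs rely on the leaves being curves, so higher degrees of underactuation will need a different argument.

\end{document}
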